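# Uniformly Consistent Network Dependence Testing: The Optimal Rate and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diffusion-map tests of dependence between a network and its nodal attributes are known to be consistent when one exchangeable graph model is held fixed. We remove that restriction. We define a dependence coefficient that vanishes exactly when the whole graph is independent of the attributes, and estimate it with error $O(d^{-1/2})$ at degree scale $d$. The constant is the same for all exchangeable models, sparse or dense, weighted or directed, and no moments are required. A single permutation test attains this separation rate at every scale, and no test does better. Uniform consistency is therefore possible if and only if $d\to\infty$. For polynomial-time tests the threshold moves to $d=n^{1-o(1)}$, where $n$ is the number of nodes. At $d=n^{1-a}$ we give an efficient test whose separation is of order $a$, and show that this order is optimal if the noisy XOR problem is hard.

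*Keywords:* testing independence, exchangeable graph, diffusion map, uniform consistency, statistical–computational gap

## 1 Introduction

Many networks are recorded together with measurements on their nodes, and an early question in the analysis is whether the two are related at all. The mechanism that formed the edges is seldom known. It is therefore useful to have a test whose guarantee depends on the strength of the relationship and the amount of data, but not on that mechanism.

Formally, we observe an adjacency matrix $\mathbf A$ on $n$ nodes and attributes $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ in $\mathbb R^q$. The usual nonparametric assumption is exchangeability of the nodes. A fixed infinite exchangeable graph is dense or empty [3], so a sparse network needs a model that changes with $n$. Multiplying one edge probability function by a vanishing factor is one such change. Geometric graphs with shrinking radius and block models with many small blocks are not of this form.

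Fosdick and Hoff [4] test dependence through a Gaussian latent factor model. The closest work to ours is [1], together with the related article of Lee, Shen, Priebe and Vogelstein [2]. Theorem 2.2 of [1] states that, for an exchangeable graph and under moment conditions, the distance correlation (`dCorr`) between the diffusion map and the attributes tends to zero if and only if these two are independent. It concludes that `dCorr` and multiscale generalized correlation (`MGC`) are consistent. The statement gives no rate and concerns a fixed model. Passing from the embedding to the graph requires an additional injectivity condition [2]. More recently, Fuchs-Kreiss and Levin [5] treated correlation with high-dimensional attributes in random dot product graphs of fixed dimension, and Wen and Szabó [6] studied joint independence of latent position graphs. We know of no power guarantee that is uniform over all exchangeable models.

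Our construction uses several established ideas. Distance covariance is an integral of characteristic functions [7] and has a kernel formulation [8]. We replace the integral by a weighted supremum, as in Fourier metrics [9]. We regularize the diffusion operator [10] by inflating the degrees, as in [11]. Describing a graph through the action of its operator on all bounded functions is the viewpoint of action convergence [12]. Our sampling lemma is related to the approximation of zonoids by zonotopes [13] and to subsampling theorems for cut norms and constraint satisfaction problems [14, 15]. Reductions from XOR problems to statistical problems appear in [16, 17].

We maximize a covariance over all diffusion coordinates of the graph, instead of selecting eigenvectors. Theorem 2.3 then replaces the limit statement of [1] by a finite-sample bound that holds for every exchangeable model, concerns the graph itself, and has the optimal rate. The maximization is not efficient, and Theorem 2.6 determines what efficiency costs. Its lower bound is the only result here that rests on a complexity assumption. Proposition 3.2 shows, without any such assumption, that no choice of network metric gives `dCorr` the guarantee of Theorem 2.3.

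## 2 Results

Throughout, $c$ and $C$ are positive absolute constants, $n\ge4$, and $\alpha\in(0,1)$. Proofs are in the Appendix.

### 2.1 Exchangeable Models and Diffusion Coordinates

A *model* is specified as follows. The pairs $(\xi_i,\mathbf x_i)$ are i.i.d., where the latent position $\xi_i$ has law $\mu$ on a standard Borel space. Given all these pairs, the dyads $Y_{ij}=(A_{ij},A_{ji})\in\mathbb R^2$, $i<j$, are independent with laws $Q(\xi_i,\xi_j)$. Here $Q(v,u)$ is obtained from $Q(u,v)$ by swapping the two coordinates. Loops are ignored. By the Aldous–Hoover theorem [3], every infinite jointly exchangeable pair $(\mathbf A,\mathbf X)$ is a mixture of models. We allow the model, including $q$, to vary arbitrarily with $n$.

Let $\psi:\mathbb R^q\to\mathcal H$ be the Gaussian feature map, so that $\langle\psi(x),\psi(x')\rangle=e^{-\|x-x'\|^2}$. Let $\chi:\mathbb R^2\to\mathcal E$ be the Gaussian feature map on $\mathbb R^2$, redefined to be zero at the origin, and write $\chi_{ij}=\chi(Y_{ij})$. Integration against a Gaussian feature map is injective on finite signed measures, because the Fourier transform of the kernel has no zeros. For a simple graph, the reader may take $\mathcal E=\mathbb R$ and $\chi_{ij}=A_{ij}$. Define

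$$W(u,v)=\int\chi\,dQ(u,v),\qquad p(u,v)=Q(u,v)(\mathbb R^2\setminus\{0\}),\qquad w(u)=\int p(u,v)\,\mu(dv).$$

Then $\|W\|\le p\le1$.

A *scale* is a number $\rho\in\{1,\frac12,\frac14,\dots\}$, and $\mathcal R_n$ is the set of scales with $n\rho\ge1$. We call $n\rho$ the degree scale. For a bounded measurable $\mathcal E$-valued function $h$, put

$$T_\rho h(u)=\frac{\int\langle W(u,v),h(v)\rangle\,\mu(dv)}{w(u)+\rho}.$$

When $\|h\|_\infty\le1$, we call $T_\rho h$ a *diffusion coordinate*. It takes values in $[-1,1]$. For a simple graph, an eigenfunction $\phi$ of $T_\rho$ with eigenvalue $\lambda\ne0$ is bounded, and $\lambda^t\phi=T_\rho(\lambda^{t-1}\phi)$. Thus, up to scaling, the coordinates of the diffusion map of $T_\rho$ at every time $t\ge1$ are included. The term $\rho$ retains the degree information that plain row normalization would remove.

For the sample version, let $N=2\lfloor n/4\rfloor$, $I=\{1,\dots,N\}$ and $J=\{N+1,\dots,2N\}$. For $i\in I$, let $d_i$ be the number of $j\in J$ with $Y_{ij}\neq0$. For $h\in\mathcal E^J$, put

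$$(P_\rho h)_i=\frac{\sum_{j\in J}\langle\chi_{ij},h_j\rangle}{d_i+N\rho}.$$

We compare the convex sets

$$\hat{\mathcal Z}_\rho=\{P_\rho h:\max_j\|h_j\|\le1\},\qquad \mathcal Z_\rho=\{(T_\rho h(\xi_i))_{i\in I}:\|h\|_\infty\le1\}$$

in the Hausdorff distance $d_H$ of the norm $|z|_N=(N^{-1}\sum_iz_i^2)^{1/2}$.

**Lemma 2.1** (Sampling of diffusion coordinates)**.** For every model and every scale,
$$E\,d_H(\hat{\mathcal Z}_\rho,\mathcal Z_\rho)\le C(n\rho)^{-1/2}.$$

All sample coordinates are thus simultaneously close to population coordinates evaluated at i.i.d. points, and conversely. No rank, eigengap or smoothness condition is needed.

### 2.2 Dependence Testing via Maximal Diffusion Covariance

Write $y^\circ=\psi(\mathbf x)-E\psi(\mathbf x)$ and $y_i=\psi(\mathbf x_i)-N^{-1}\sum_{l\in I}\psi(\mathbf x_l)$. The *maximal diffusion covariance* and its estimator are

$$\Delta_\rho=\sup_{\omega\ge1,\ \|h\|_\infty\le1}\frac1\omega\Big\|E\big[e^{\mathrm i\omega T_\rho h(\xi)}y^\circ\big]\Big\|,\qquad 
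\hat\Delta_\rho=\sup_{\omega\ge1,\ z\in\hat{\mathcal Z}_\rho}\frac1\omega\Big\|\frac1N\sum_{i\in I}e^{\mathrm i\omega z_i}y_i\Big\|.$$

The norms are taken in the complexification of $\mathcal H$. Both quantities lie in $[0,1]$.

To relate $\Delta_\rho$ to the measure used in [1], let
$$\mathcal V(U)=-E\big[\|U-U'\|\langle y^\circ,y^{\circ\prime}\rangle\big],$$
where primes denote an independent copy. This is the squared population distance covariance of $U$ and $\mathbf x$, with the semimetric $1-e^{-\|x-x'\|^2}$ on the attributes [8]. Let $\mathcal V_\rho$ be its supremum over all embeddings $U=(T_\rho h_1(\xi),\dots,T_\rho h_r(\xi))$ of any finite dimension with $\sum_l\|h_l(v)\|^2\le1$ for all $v$.

**Lemma 2.2** (Characterization of independence)**.** For every model and every scale:

(a) $\Delta_\rho=0$ if and only if the infinite graph generated by the model is independent of its attribute sequence.

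(b) $c\Delta_\rho^3\le\mathcal V_\rho\le C\Delta_\rho^{1/2}$.

Our test statistic is
$$\texttt{MDC}=\max_{\rho\in\mathcal R_n}\sqrt{N\rho}\;\hat\Delta_\rho .$$
Its p-value is the fraction of permutations of $(\mathbf x_i)_{i\in I}$ that give a value at least as large. We reject when the p-value is at most $\alpha$. In general, a test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every model in which the graph and the attributes are independent.

**Theorem 2.3** (Uniform consistency at the optimal rate)**.**

(a) For every model and every $\rho\in\mathcal R_n$,
$$E|\hat\Delta_\rho-\Delta_\rho|\le\frac{C}{\sqrt{n\rho}}.$$

(b) The `MDC` test has level $\alpha$. Under every model,
$$P(\text{no rejection})\le\frac{C}{\alpha\,\max_{\rho\in\mathcal R_n}\sqrt{n\rho}\,\Delta_\rho}.$$

(c) Let $\rho\in\mathcal R_n$ and $\beta\in(0,1]$. For every level-$\alpha$ test there is a model with
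$$\Delta_\rho\ge\frac{\beta}{48\pi\sqrt{n\rho}}$$
under which its power is at most $\alpha+\beta$. The model can be taken to be a simple graph with binary attributes and all expected degrees equal to $(n-1)\rho/2$.

Part (c) applies to tests that know $\rho$ and use all the data. Splitting the nodes and adapting to the scale therefore cost only a constant factor.

Call a sequence of level-$\alpha$ tests *uniformly consistent at scales* $\rho_n\in\mathcal R_n$ if, for every $\varepsilon>0$, its power tends to one uniformly over the models with $\Delta_{\rho_n}\ge\varepsilon$. By Lemma 2.2(b), using the distance covariance $\mathcal V_{\rho_n}$ instead gives the same notion.

**Corollary 2.4** (Degree threshold)**.**

(a) A uniformly consistent test at scales $\rho_n$ exists if and only if $n\rho_n\to\infty$. In that case `MDC` is one.

(b) Let $(\mathbf A,\mathbf X)$ be any infinite jointly exchangeable pair with i.i.d. attributes, and fix a scale $\rho$. Then $\hat\Delta_\rho\to0$ in probability if and only if $\mathbf A$ is independent of $\mathbf X$.

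Part (b) has the form of Theorem 2.2 of [1], with the graph in place of its embedding and with no moment condition.

### 2.3 Dependence Testing in Polynomial Time

An efficient test can be built from the one-step diffusion vectors $\mathbf u_i=\sqrt N\,(\chi_{ij})_{j\in J}/(d_i+N\rho)$. Define

$$S_{\rho,l}=\frac1{N^2}\sum_{i,i'\in I}\langle\mathbf u_i,\mathbf u_{i'}\rangle^l\langle y_i,y_{i'}\rangle,\qquad 
R=(N-1)\sum_{\rho\in\mathcal R_n}\sum_{l=1}^{\lceil\log n\rceil}\rho^{\,l+1}S_{\rho,l}.$$

Computing $R$ takes polynomially many kernel evaluations and arithmetic operations.

For the lower bound we use the noisy XOR problem, also called sparse learning parity with noise [18, 19]. For $s\in\{\pm1\}^m$ and $u\subseteq[m]$, write $s_u=\prod_{v\in u}s_v$. The input consists of pairs $(u_i,\zeta_i)$, where the $u_i$ are independent uniform $k$-subsets of $[m]$. In the null case the $\zeta_i$ are independent fair signs. In the planted case $s$ is uniform and, given $s$ and the sets, the $\zeta_i$ are independent signs with means $\theta s_{u_i}$.

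**Assumption 2.5** (Noisy XOR)**.** There are $\eta>0$, $\theta\in(0,1)$ and $k_0$ such that the following holds for each fixed $k\ge k_0$. Given $\lceil m^{\eta k}\rceil$ pairs, every family of polynomial-size randomized circuits distinguishes the two cases with advantage tending to zero as $m\to\infty$.

The customary conjecture allows every $\eta<1/2$. Statistical-query and sum-of-squares lower bounds provide evidence for it [20, 21].

**Theorem 2.6** (Polynomial-time threshold)**.**

(a) The test that rejects when $R\ge1/\alpha$ has level $\alpha$. Its power is at least $1-Cn^{-1/3}$ under every model for which some $\rho\in\mathcal R_n$ satisfies
$$\Delta_\rho\ge\frac{60}{\sqrt\alpha}\,\frac{\log(e/\rho)}{\log n}.$$

(b) Under Assumption 2.5 there is $c_0>0$, depending only on $\eta,\theta,k_0$, with the following property. Let $a\in(0,1)$, and let $\rho_n\in\mathcal R_n$ satisfy $\rho_n\le n^{-a}$ along an infinite sequence of $n$. Along that sequence, every polynomial-time level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over the simple-graph models with binary attributes and $\Delta_{\rho_n}\ge c_0a$.

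Consequently, under Assumption 2.5, a uniformly consistent polynomial-time test at scales $\rho_n$ exists if and only if $n\rho_n=n^{1-o(1)}$.

At degree scale $n^{1-a}$, the smallest uniformly detectable dependence is thus of order $n^{-(1-a)/2}$ with unrestricted computation. Under the assumption, it is of order $a$ in polynomial time.

## 3 Model Study

We examine three families of simple graphs analytically. The first two show that the separation condition of Theorem 2.3 holds automatically for familiar sparse alternatives.

**Proposition 3.1** (Sparse graphons and geometric graphs)**.** Fix the law of $(\xi,\mathbf x)$, and let $\sigma_n\to0$ with $n\sigma_n\to\infty$. The power of `MDC` tends to one in each of the following cases.

(a) The edge probability is $\min\{1,\sigma_nB(u,v)\}$, where $B\ge0$ is symmetric and integrable, and $\mathbf x$ is not independent of $B(\xi,\cdot)\in L^1(\mu)$.

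(b) The position $\xi$ has a density on a Euclidean space, two nodes are adjacent when their distance is at most the radius of a ball of volume $\sigma_n$, and $\mathbf x$ is not independent of $\xi$.

The third family is an affiliation network, and it supplies all our lower bounds. Fix a scale $\rho$, an integer $k\ge2$ and $\theta\in[0,1]$. Put $m=k/\rho$ and choose $s\in\{\pm1\}^m$. In the *parity model*, $\xi$ is a uniform point of $[m]$ with probability $1/2$, and a uniform $k$-subset of $[m]$ otherwise. A node at point $v$ is adjacent to a node at set $u$ when $v\in u$, and there are no other edges. Hence $w\equiv\rho/2$. The attribute is $\mathbf x=\zeta e_1$, where $e_1$ is a unit vector. The sign $\zeta$ has conditional mean $\theta s_u$ at a set $u$ and conditional mean zero at a point. We show in the Appendix that, for every $s$,

$$\Delta_\rho\ge\frac{\theta}{24\pi k}.\tag{1}$$

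Write $P_s$ for this model and $P_0$ for the null model with $\theta=0$.

**Proposition 3.2** (Failure of `dCorr` for every network metric)**.** Fix $a\in(0,1)$. Take the parity model with $k=\lceil5/a\rceil$, $\theta=1$ and $n^{-a}/2<\rho\le n^{-a}$. The power of `MDC` tends to one uniformly in $s$. In contrast, let $\mathbf C$ be any distance matrix and $t$ any critical value computed from $\mathbf A$. The sample distance correlation between $\mathbf C$ and the Euclidean distances of the attributes satisfies
$$\min_sP_s(\texttt{dCorr}>t)\le P_0(\texttt{dCorr}>t)+o(1).$$

This covers diffusion distances with any time and dimension selected from the graph, although the degrees are of order $n^{1-a}$. For `MGC` with an efficiently computed metric and polynomially many permutations, Theorem 2.6(b) applies.

## 4 Conclusion and Future Work

Network dependence can be tested uniformly over all exchangeable models as soon as the degree scale diverges, and the optimal separation is its inverse square root. If noisy XOR is hard, efficient uniform consistency requires degree scale $n^{1-o(1)}$.

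Three questions remain. First, the hardness result concerns the whole class of models, and it would be useful to characterize the subclasses with efficient uniformly consistent tests. Second, our polynomial-time bounds match when $\rho\asymp n^{-a}$ with $a$ fixed, but we have not determined the efficient rate when $\rho=n^{-o(1)}$. Third, we have not optimized constants or studied numerical performance. Any approximate maximization keeps the permutation test valid, provided that the same procedure is applied to every permutation.

## 5 Appendix

### 5.1 Auxiliary Lemmas

Below, $\epsilon_i$ are independent fair signs and $g_i,g_i'$ are independent standard Gaussians. We use symmetrization and two standard comparisons [22].

- Replacing the signs by Gaussians in $E\sup_b\sum_i\epsilon_ib_i$ gives an upper bound, up to the factor $\sqrt{\pi/2}$.
- If one centered Gaussian process has smaller increment variances than another, it has a smaller expected supremum (Sudakov–Fernique).

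By separability, all suprema may be taken over countable sets. Note that $n/4\le N\le n/2$. We repeatedly use

$$\frac{b}{(b+\tau)^2}\le\frac1{4\tau}\qquad(b\ge0,\ \tau>0).\tag{2}$$

For $\mathcal S\subseteq[-1,1]^N$ and $b\in\mathcal H^N$, define

$$\gamma(\mathcal S)=E\sup_{z\in\mathcal S}\frac1N\sum_ig_iz_i,\qquad\Phi(\mathcal S,b)=\sup_{\omega\ge1,\ z\in\mathcal S}\frac1\omega\Big\|\frac1N\sum_ie^{\mathrm i\omega z_i}b_i\Big\|.$$

The map $b\mapsto\Phi(\mathcal S,b)$ is a seminorm bounded by $N^{-1}\sum_i\|b_i\|$. Also $\hat\Delta_\rho=\Phi(\hat{\mathcal Z}_\rho,y)$, $\sum_iy_i=0$ and $N^{-1}\sum_i\|y_i\|^2\le1$.

**Lemma 5.1** (Gaussian width)**.** For every realization of the data, $\gamma(\hat{\mathcal Z}_\rho)$ and $\gamma(\mathcal Z_\rho)$ are at most $(4N\rho)^{-1/2}$.

***Proof.*** Optimizing each $h_j$ separately and applying Cauchy–Schwarz gives

$$\gamma(\hat{\mathcal Z}_\rho)=\frac1N\sum_{j\in J}E\Big\|\sum_i\frac{g_i\chi_{ij}}{d_i+N\rho}\Big\|\le\Big(\frac1N\sum_i\frac{d_i}{(d_i+N\rho)^2}\Big)^{1/2}.$$

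Since $\|W\|^2\le p$, we likewise have

$$\gamma(\mathcal Z_\rho)=\frac1N\int E\Big\|\sum_i\frac{g_iW(\xi_i,v)}{w(\xi_i)+\rho}\Big\|\mu(dv)\le\frac1N\Big(\sum_i\frac{w(\xi_i)}{(w(\xi_i)+\rho)^2}\Big)^{1/2}.$$

Apply (2) to both. □

**Lemma 5.2** (Random signs)**.** For $\rho\in\mathcal R_n$, let $\mathcal S_\rho\subseteq[-1,1]^N$ be convex, contain $0$, and satisfy $\gamma(\mathcal S_\rho)\le(N\rho)^{-1/2}$. If $\|b_i\|\le2$ for all $i$, then
$$E\max_{\rho\in\mathcal R_n}\sqrt{N\rho}\;\Phi\big(\mathcal S_\rho,(\epsilon_ib_i)_i\big)\le C.$$

***Proof.*** Put
$$V_{\rho,\omega}=\frac{\sqrt{N\rho}}{\omega N}\sup_{z\in\mathcal S_\rho}\Big\|\sum_i\epsilon_ie^{\mathrm i\omega z_i}b_i\Big\|.$$
We may round $\omega$ up to a power of two and shrink $z$ so that $\omega z$ is unchanged. At the cost of a factor two, it therefore suffices to consider $\omega\in\{1,2,4,\dots\}$.

Let $F(t)$ be $\cos(\omega t)/\omega$ or $\sin(\omega t)/\omega$. Both are 1-Lipschitz and bounded by one. Consider the process $\sum_ig_iF(z_i)\langle b_i,f\rangle$, indexed by $z\in\mathcal S_\rho$ and $f$ in the unit ball of $\mathcal H$. Its increment variances are at most
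$$8\sum_i(z_i-z_i')^2+2\sum_i\langle b_i,f-f'\rangle^2.$$
These are the increment variances of $\sqrt8\sum_ig_iz_i+\sqrt2\sum_ig_i'\langle b_i,f\rangle$. The expected supremum is therefore at most $\sqrt8\,(N\gamma(\mathcal S_\rho)+\sqrt N)$. It follows that $EV_{\rho,\omega}\le C$ for all $\rho$ and $\omega$.

Changing one sign changes $V_{\rho,\omega}$ by at most $4\sqrt{\rho/N}/\omega$. By the Efron–Stein inequality, its standard deviation is at most $2\sqrt\rho/\omega$. Hence
$$E\sup_{\rho,\omega}V_{\rho,\omega}\le\sup_{\rho,\omega}EV_{\rho,\omega}+\sum_{\rho,\omega}\frac{2\sqrt\rho}{\omega}.$$
The last sum is bounded by a product of two convergent geometric series. □

**Lemma 5.3** (Random permutations)**.** There is an absolute constant $C_0$ such that, for every graph and all attribute values, the average of `MDC` over permutations of $(\mathbf x_i)_{i\in I}$ is at most $C_0$.

***Proof.*** Let $\Psi(b)=\max_\rho\sqrt{N\rho}\,\Phi(\hat{\mathcal Z}_\rho,b)$. This is a seminorm bounded by $N^{-1/2}\sum_i\|b_i\|$. Let $\pi$ be a uniform permutation and $L=N/2$. For $i\le L$, put
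$$b_i=y_{\pi(i)},\qquad b_i'=y_{\pi(i)}-y_{\pi(i+L)},$$
and set $b_i=b_i'=0$ for $i>L$. Let $\bar b=L^{-1}\sum_{i\le L}b_i$.

Because the $y_i$ sum to zero, $E[b_i'\mid\pi(1),\dots,\pi(L)]=b_i+\bar b$ for $i\le L$. Jensen's inequality gives
$$E\Psi(b)\le E\Psi(b')+\tfrac12\sqrt N\,E\|\bar b\|.$$
The variance formula for sampling without replacement gives $E\|\bar b\|^2\le1/L$.

Exchanging $\pi(i)$ and $\pi(i+L)$ changes the sign of $b_i'$ alone. Thus $b'$ has the same law as $(\epsilon_ib_i')_i$. Each nonzero $b_i'$ is a difference of two unit vectors, so Lemmas 5.1 and 5.2 give $E\Psi(b')\le C$. The second half of the coordinates is handled in the same way, and the triangle inequality finishes the proof. □

### 5.2 Proofs

***Proof of Lemma 2.1.*** Condition on $(\xi_i)_{i\in I}$. The columns $(\xi_j,(Y_{ij})_{i\in I})$, $j\in J$, are then i.i.d. Put $w_i=w(\xi_i)$ and $a_i=(w_i+\rho)^{-1}$. By (2), $a_i^2w_i\le1/(4\rho)$.

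Let $\mathcal Z'$ be defined like $\hat{\mathcal Z}_\rho$, with denominator $N(w_i+\rho)$ in place of $d_i+N\rho$. For every admissible $h$, this changes coordinate $i$ by at most $a_i|d_i-Nw_i|/N$. Since $d_i$ is binomial with parameters $N$ and $w_i$,
$$E\,d_H(\hat{\mathcal Z}_\rho,\mathcal Z')\le(4N\rho)^{-1/2}.$$

The Hausdorff distance between bounded convex sets is the supremum of the absolute difference of their support functions on the unit ball. For $|\varphi|_N\le1$, put $L_j(\varphi)=N^{-1}\sum_i\varphi_ia_i\chi_{ij}$. In the inner product of $|\cdot|_N$, the support functions of $\mathcal Z'$ and $\mathcal Z_\rho$ are respectively
$$\frac1N\sum_{j\in J}\|L_j(\varphi)\|\qquad\text{and}\qquad E\big\|E[L_j(\varphi)\mid\xi_j]\big\|.$$
We compare both with $E\|L_j(\varphi)\|$.

Given $\xi_j$, the terms of $L_j(\varphi)$ are independent. Hence, for every $\varphi$ in the unit ball,
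$$E\big\|L_j(\varphi)-E[L_j(\varphi)\mid\xi_j]\big\|^2\le\frac1{N^2}\sum_i\varphi_i^2a_i^2w_i\le\frac1{4N\rho}.$$
This handles the second support function.

For the first, let $G_j$ be, conditionally on the data, independent standard Gaussian vectors in $\operatorname{span}\{\chi_{ij}:i\in I\}$. Then

$$\begin{aligned}
E\sup_\varphi\Big|\frac1N\sum_j\big(\|L_j(\varphi)\|-E\|L_j(\varphi)\|\big)\Big|
&\le C\,E\sup_\varphi\frac1N\sum_jg_j\|L_j(\varphi)\|\\
&\le C\,E\sup_\varphi\frac1N\sum_j\langle G_j,L_j(\varphi)\rangle .
\end{aligned}$$

The first step is symmetrization. Removing the absolute value costs a factor two, because the symmetrized process vanishes at $\varphi=0$. The second step is Sudakov–Fernique, since the norm is 1-Lipschitz.

The last supremum equals $|b|_N$, where $b_i=N^{-1}a_i\sum_j\langle G_j,\chi_{ij}\rangle$. Finally, $Eb_i^2=a_i^2w_i/N\le1/(4N\rho)$. Adding the three bounds proves the lemma. □

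***Proof of Lemma 2.2.*** (a) Suppose $\Delta_\rho=0$. Put $K(u)=W(u,\cdot)/(w(u)+\rho)$, an element of the separable Hilbert space $L^2(\mu;\mathcal E)$. For every bounded $h$, the complex measure
$$D\mapsto E\Big[\big(e^{\mathrm i\langle K(\xi),h\rangle}-Ee^{\mathrm i\langle K(\xi),h\rangle}\big)\mathbf 1\{\mathbf x\in D\}\Big]$$
integrates $\psi$ to zero, so it vanishes. Bounded functions are dense, and characteristic functionals determine laws. Thus $K(\xi)$ is independent of $\mathbf x$.

We next show that $Q(u,v)$ is almost everywhere a function of $(K(u),K(v))$. We use the fact that an injective Borel map between standard Borel spaces has a Borel inverse on its image. The vector $\int K(u)(v)\mu(dv)$ is the Gaussian embedding of a finite measure of mass $w(u)/(w(u)+\rho)$. So $w(u)$, and hence $W(u,\cdot)$, is measurable with respect to $\mathcal G=\sigma(K)$. Likewise, $W(u,v)$ determines $Q(u,v)$ away from the origin, and therefore determines it entirely.

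Let $\mathcal B$ be the Borel $\sigma$-field of the latent space. For bounded Borel $f$, it follows that $\int f\,dQ(u,v)$ has a $\mathcal G\otimes\mathcal B$-measurable version. By the swap symmetry of $Q$, it also has a $\mathcal B\otimes\mathcal G$-measurable version. Under $\mu\otimes\mu$, the composition of these two conditional expectations is conditional expectation on $\mathcal G\otimes\mathcal G$. This proves the claim about $Q$.

The law of $\mathbf A$ given all $(\xi_i,\mathbf x_i)$ thus depends only on $(K(\xi_i))_i$, which is independent of $\mathbf X$. Hence $\mathbf A$ and $\mathbf X$ are independent.

Conversely, under independence, permuting the attributes preserves the joint law. Lemma 5.3 then gives
$$E\hat\Delta_\rho\le C_0(N\rho)^{-1/2}\qquad(n\rho\ge1).\tag{3}$$
Let $n\to\infty$ and apply Theorem 2.3(a), whose proof does not use the present lemma. We obtain $\Delta_\rho=0$.

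(b) Write $\Delta=\Delta_\rho$. First let $U=T_\rho h(\xi)$ with $\|h\|_\infty\le1$, and put $f(\omega)=\|E[e^{\mathrm i\omega U}y^\circ]\|$. The identity $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$ gives
$$\mathcal V(U)=\frac2\pi\int_0^\infty\frac{f(\omega)^2}{\omega^2}\,d\omega.$$
The function $f$ is 1-Lipschitz and satisfies $f(\omega)\le\min\{1,\ \omega,\ \Delta\max(1,\omega)\}$. Splitting the integral at $\Delta$, $1$ and $1/\Delta$ yields $\mathcal V(U)\le8\Delta/\pi$.

If $\Delta>0$, choose $h$ and $\omega_0\ge1$ with $f(\omega_0)\ge\omega_0\Delta/2$. Then $f(\omega)/\omega\ge\Delta/4$ on $[\omega_0-\Delta/4,\omega_0]$. This gives $\mathcal V_\rho\ge c\Delta^3$.

For a vector embedding $U$, put $h_g=\sum_lg_lh_l$. Then $\mathcal V(U)=\sqrt{\pi/2}\,E_g\mathcal V(T_\rho h_g(\xi))$. Since $E_g\|h_g(v)\|^2\le1$, setting $h_g$ to zero where its norm exceeds $b$ changes $T_\rho h_g(\xi)$ by at most $1/b$ in mean. For scalar variables, $|\mathcal V(U_1)-\mathcal V(U_2)|\le8E|U_1-U_2|$. The scalar bound and homogeneity therefore give $\mathcal V(U)\le C(b\Delta+1/b)$. Optimize over $b>0$. □

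***Proof of Equation (1).*** In the parity model, $T_\rho h$ is one third of the average of $h$ over the adjacent positions. Take $\omega=3\pi k$. Let $h(v)=\mathbf 1\{s_v=-1\}$ at points and $h(u)=1/(2k)$ at sets. Then $F=e^{\mathrm i\omega T_\rho h(\xi)}$ equals $s_u$ at a set $u$ and equals $\mathrm i$ at a point. If $t\in[-1,1]$ is the average of $s_u$ over all $k$-sets, then
$$\operatorname{Re}\big(E[F\zeta]-EF\,E\zeta\big)=\frac\theta2-\frac{\theta t^2}4\ge\frac\theta4.$$
Moreover, $y^\circ=(\zeta-E\zeta)\,(\psi(e_1)-\psi(-e_1))/2$, and $\|\psi(e_1)-\psi(-e_1)\|\ge1$. Hence $\Delta_\rho\ge\theta/(8\omega)$. □

***Proof of Theorem 2.3.*** (a) Let $y_i^\circ=\psi(\mathbf x_i)-E\psi(\mathbf x)$. We pass from $\hat\Delta_\rho$ to $\Delta_\rho$ in three steps.

First, $t\mapsto e^{\mathrm i\omega t}/\omega$ is 1-Lipschitz, so Cauchy–Schwarz gives
$$|\Phi(\hat{\mathcal Z}_\rho,y)-\Phi(\mathcal Z_\rho,y)|\le d_H(\hat{\mathcal Z}_\rho,\mathcal Z_\rho).$$
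Lemma 2.1 bounds the mean of the right side.

Second,
$$|\Phi(\mathcal Z_\rho,y)-\Phi(\mathcal Z_\rho,(y_i^\circ)_i)|\le\Big\|\frac1N\sum_iy_i^\circ\Big\|,$$
and the right side has mean at most $N^{-1/2}$.

Third, the pairs $(\xi_i,\mathbf x_i)$ are i.i.d., so symmetrization gives
$$E|\Phi(\mathcal Z_\rho,(y_i^\circ)_i)-\Delta_\rho|\le2E\,\Phi(\mathcal Z_\rho,(\epsilon_iy_i^\circ)_i).$$
Lemmas 5.1 and 5.2, applied conditionally on the data, bound this by $C(N\rho)^{-1/2}$.

(b) Under independence the joint law is invariant under permutations of the attributes, so the p-value is valid. By Lemma 5.3 and Markov's inequality, the p-value is always at most $C_0/\texttt{MDC}$.

Let $\rho$ maximize $\sqrt{n\rho}\,\Delta_\rho$. If $\sqrt{N\rho}\,\Delta_\rho\ge2C_0/\alpha$, failure to reject implies $\hat\Delta_\rho\le\Delta_\rho/2$. By (a), this has probability at most $C/(\sqrt{n\rho}\,\Delta_\rho)$. In the remaining case, the asserted bound exceeds one when its constant is large enough.

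(c) We use the second moment method. Take the parity model with $k=2$, $m=2/\rho$ and $\theta=\beta/\sqrt{n\rho}$. Equation (1) gives the stated separation for every $s$. Reveal the latent positions, which can only help the test, and let $\bar P$ be the uniform mixture of the $P_s$.

Let $\kappa_s(\xi)$ equal $s_u$ at a set $u$ and zero at a point. Then $dP_s/dP_0=\prod_{i\le n}(1+\theta\zeta_i\kappa_s(\xi_i))$. Writing $r=m^{-1}\sum_vs_vs_v'$, we have
$$E[\kappa_s(\xi)\kappa_{s'}(\xi)]=\frac{mr^2-1}{2(m-1)}\le\frac{r^2}2.$$
For independent uniform $s,s'$ and all real $t$, $Ee^{tr}\le e^{t^2/(2m)}$. With $g$ standard Gaussian, it follows that
$$1+\chi^2(\bar P,P_0)\le Ee^{n\theta^2r^2/2}=Ee^{\sqrt n\,\theta gr}\le\Big(1-\frac{n\theta^2}m\Big)^{-1/2}\le1+\frac{\beta^2}2.$$
Here $\chi^2$ denotes the chi-square divergence, and we used $n\theta^2/m=\beta^2/2\le1/2$. The total variation distance is therefore at most $\beta$. The power averaged over $s$ is at most $\alpha+\beta$, so some $s$ has power at most $\alpha+\beta$. □

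***Proof of Corollary 2.4.*** (a) Sufficiency follows from Theorem 2.3(b). If $n\rho_n$ is bounded along a subsequence, Theorem 2.3(c) with $\beta=(1-\alpha)/2$ rules out uniform consistency.

(b) Under independence, the argument for (3) applies unchanged. Conversely, let $\Theta$ be the random model in the Aldous–Hoover representation. Theorem 2.3(a) gives $\hat\Delta_\rho\to\Delta_\rho(\Theta)$ in mean. If the limit is zero almost surely, Lemma 2.2(a) shows that $\mathbf A$ and $\mathbf X$ are independent given $\Theta$.

The attributes are i.i.d. both unconditionally and given $\Theta$. By the law of large numbers, their conditional marginal law equals their unconditional one almost surely. Thus $\mathbf X$ is independent of $\Theta$, and hence of $\mathbf A$. □

***Proof of Theorem 2.6.*** (a) We have $S_{\rho,l}=\|N^{-1}\sum_i\mathbf u_i^{\otimes l}\otimes y_i\|^2\ge0$, and $\|\mathbf u_i\|^2\le1/(4\rho)$ by (2). Put $\nu=N^{-1}\sum_i\|y_i\|^2\le1$. Under a uniform permutation, $\langle y_{\pi(i)},y_{\pi(i')}\rangle$ has mean $\nu$ if $i=i'$ and mean $-\nu/(N-1)$ otherwise. Therefore

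$$E_\pi S_{\rho,l}=\frac{\nu}{N^2(N-1)}\Big(N\sum_i\|\mathbf u_i\|^{2l}-\Big\|\sum_i\mathbf u_i^{\otimes l}\Big\|^2\Big)\le\frac{(4\rho)^{-l}}{N-1}.$$

Under independence, $ER\le\sum_\rho\rho\sum_{l\ge1}4^{-l}<1$. Markov's inequality gives the level.

Now fix $\rho$ satisfying the hypothesis, and put $\delta=\log(e/\rho)/\log n$. Since $\Delta_\rho\le1$, we have $1/\log n\le\delta\le1/60$. The integer $r=\lfloor1/(2\delta)\rfloor-1$ satisfies
$$\frac1{4\delta}\le r\le\log n,\qquad(e/\rho)^{r+1}\le\sqrt n.$$

Suppose that the test does not reject. Every $z\in\hat{\mathcal Z}_\rho$ has the form $z_i=\langle\mathbf u_i,h/\sqrt N\rangle$ with $\|h/\sqrt N\|\le1$. For $1\le l\le r$, Cauchy–Schwarz gives
$$\Big\|\frac1N\sum_iz_i^ly_i\Big\|^2\le S_{\rho,l}\le\frac1{\alpha(N-1)\rho^{r+1}}.$$

Frequencies $\omega\ge r/6$ contribute at most $6/r$ to the supremum defining $\hat\Delta_\rho$. For $1\le\omega\le r/6$, expand the exponential to order $r$. The constant term vanishes because $\sum_iy_i=0$. Using $N-1\ge n/8$,

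$$\Big\|\frac1N\sum_ie^{\mathrm i\omega z_i}y_i\Big\|\le\frac{e^{r/6}}{\sqrt{\alpha(N-1)\rho^{r+1}}}+\frac{(r/6)^{r+1}}{(r+1)!}\le\sqrt{\frac8\alpha}\,n^{-1/4}+\frac1r.$$

Since $n^{-1/4}\le2/\log n\le2\delta$ and $6/r\le24\delta$, we conclude that
$$\hat\Delta_\rho\le30\delta/\sqrt\alpha\le\Delta_\rho/2.$$
By Theorem 2.3(a), this event has probability at most $C/(\sqrt{n\rho}\,\Delta_\rho)$. That is at most $Cn^{-1/3}$, because $\rho\ge n^{-1/60}$ and $\Delta_\rho\ge1/\log n$.

(b) Take $\theta$ from Assumption 2.5, $k=\lceil\max\{2,k_0,1/\eta\}/a\rceil$ and $m=k/\rho_n$. Then $m\ge n^a$ and $m^{\eta k}\ge n$. By (1), every parity model with these parameters has $\Delta_{\rho_n}\ge c_0a$.

Given the first $n$ pairs $(u_i,\zeta_i)$ of an XOR instance, build a network as follows. Toss a fair coin for each node $i$. On heads, give it position $u_i$ and attribute $\zeta_ie_1$. On tails, give it a uniform point of $[m]$ and an independent attribute $\pm e_1$ with a fair sign. Join the nodes according to membership.

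A null instance produces exactly $P_0$, and a planted instance with secret $s$ produces exactly $P_s$. Since $n\le m^{1/a}$, the construction followed by the test has size polynomial in $m$. Its advantage is at least the worst-case power minus $\alpha$. Assumption 2.5 proves (b).

For the final statement, (a) gives uniform consistency when $\log(1/\rho_n)/\log n\to0$. Otherwise $\rho_n\le n^{-a}$ infinitely often for some $a\in(0,1)$, and (b) applies. □

***Proof of Proposition 3.1.*** For large $n$, choose $\rho_n\in\mathcal R_n$ with $1\le\rho_n/\sigma_n<2$. It suffices to consider subsequences on which this ratio has a limit $b$. For each bounded real $h$, $T_{\rho_n}h$ converges almost everywhere to

$$T^*h(u)=\frac{\int B(u,v)h(v)\mu(dv)}{\int B(u,v)\mu(dv)+b}\quad\text{in case (a)},\qquad T^*h(u)=\frac{f(u)h(u)}{f(u)+b}\quad\text{in case (b)},$$

where $f$ is the density of $\xi$. The first limit follows from dominated convergence and the second from Lebesgue differentiation.

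Suppose that $E[e^{\mathrm iT^*h(\xi)}y^\circ]=0$ for all bounded $h$. By linearity of $T^*$ and injectivity of the Gaussian embedding, $\mathbf x$ is independent of the whole family $(T^*h(\xi))_h$.

In case (a), $T^*1(\xi)$ determines the denominator. The family then determines all continuous linear functionals of $B(\xi,\cdot)$, and these generate the Borel $\sigma$-field of $L^1(\mu)$. In case (b), $f(\xi)>0$ almost surely, so $\{T^*\mathbf 1_D(\xi)>0\}=\{\xi\in D\}$ up to a null set. Either conclusion contradicts the hypothesis.

Some bounded $h$ therefore has nonzero limiting covariance. By dominated convergence, $\liminf\Delta_{\rho_n}>0$ along the subsequence. Apply Theorem 2.3(b). □

***Proof of Proposition 3.2.*** The claim about `MDC` follows from (1) and Theorem 2.3(b).

Draw $s$ uniformly, and let $M=\lfloor\sqrt m/k\rfloor$, which tends to infinity. Given the latent positions, the product of the signs $\zeta_i$ over a nonempty collection of nodes has mean zero, unless all these nodes are at sets and their sets cover each point an even number of times.

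For large $m$, a uniform $k$-tuple has distinct entries with probability at least $1/2$. Counting pairings of the $kr$ entries shows that $r$ given nodes form such an even cover with probability at most $2^r(kr/m)^{kr/2}$. The probability of any even cover with at most $M$ nodes is therefore at most
$$\sum_{r=1}^M(2n)^r(kr/m)^{kr/2}\le\sum_{r\ge1}(2nm^{-k/4})^r\le\sum_{r\ge1}(2n^{-1/4})^r=o(1).$$
Outside this event, the signs are $M$-wise independent and fair given the latent positions. These positions determine $\mathbf A$, $\mathbf C$ and $t$.

Let $\mathbf H$ be the $n\times n$ centering matrix. The attribute distances are $1-\zeta_i\zeta_j$. In the normalization of [1], the sample distance covariance is $-n^{-2}\zeta^T\mathbf{HCH}\zeta$, and the attribute distance variance is $(1-\bar\zeta^2)^2$. Unless $\bar\zeta^2=1$, the event $\{\texttt{dCorr}>t\}$ is thus the positivity set of a polynomial of degree at most two in $\zeta$. Under pairwise independence, the exception has probability at most $1/n$.

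Theorem 1.1 of [23] implies the following. For every $\varepsilon>0$ there is $M_\varepsilon$, independent of $n$, such that $M_\varepsilon$-wise independent fair signs and fully independent fair signs give any such set probabilities within $\varepsilon$ of each other. The average of $P_s(\texttt{dCorr}>t)$ over $s$ is therefore $P_0(\texttt{dCorr}>t)+o(1)$, which proves the claim. □
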